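\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\blacksquare$\medskip}

\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of a Lower Bound\\ for a Hadamard Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horn, Luo, Xu, and Yang found a lower bound for the Hadamard product of two
positive semidefinite matrices that can certify positive definiteness even
when both factors are singular. We give a short, self-contained proof of
their theorem in its full generality. The proof rests on one identity: an
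orthogonal projection of rank $r\geq2$ is a positive linear combination of
orthogonal projections of rank $r-1$, each of which has a zero row and column.
Induction on the rank then reduces the bound to the Schur Product Theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

If $A=[a_{ij}]$ and $B=[b_{ij}]$ are positive semidefinite $n\times n$
matrices, then so is their Hadamard product $A\circ B=[a_{ij}b_{ij}]$. This is
the Schur Product Theorem; see \cite{schur} or \cite[Theorem 7.5.3]{HJ}.
Applied to $A-\lambda_{\min}(A)I$ and $B$, it gives the classical estimate
\begin{equation}\label{eq:classical}
\lambda_{\min}(A\circ B)\geq\lambda_{\min}(A)\min_{1\leq i\leq n}b_{ii}.
\end{equation}

For two singular factors the right-hand side of \eqref{eq:classical} is zero
in either order, although the left-hand side need not be. For instance, if
\begin{equation}\label{eq:example}
A=B=\begin{bmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{bmatrix},
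\quad\text{then}\quad
A\circ B=\begin{bmatrix}4&1&1\\1&4&1\\1&1&4\end{bmatrix}.
\end{equation}
Each factor has eigenvalues $3,3,0$, and the product has eigenvalues $6,3,3$.
A rank criterion that accounts for such examples is in \cite{YST,HY}. Horn,
Luo, Xu, and Yang \cite[Theorem 2]{HLXY} made that criterion quantitative:
they bounded $A\circ B$ from below in terms of the principal submatrices of
$A$ and a leading spectral projection of $B$.

The difficulty in their theorem lies in the case in which $B$ is an orthogonal
projection $P$. We know of two proofs. The original one partitions both
factors at the last coordinate and rearranges a Schur complement of their
Hadamard product. A later one, by Luo and Yang \cite{LY}, uses duality of
convex cones and interlacing of real-rooted polynomials.

Our proof eliminates each coordinate of $P$ separately and adds the results.
With the diagonal entries of $P$ as weights, the sum is $(\tr P)P-P^2$, a
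multiple of $P$ itself, and this is all that an induction on the rank
requires. The formula for the sum is known from the analysis of randomly
pivoted Cholesky factorization \cite{CETW}. Our contribution is to observe
that it proves the Hadamard product bound.

Section~\ref{sec:notation} fixes notation and states the theorem, and
Section~\ref{sec:proof} contains the proof. Section~\ref{sec:sparse} extracts
a sparse decomposition of a projection from the proof and illustrates it with
\eqref{eq:example}. Section~\ref{sec:compare} compares the argument with the
earlier ones, and Section~\ref{sec:conclusion} is a brief summary.

\section{Notation, basic facts, and main result}\label{sec:notation}

We follow the notation of \cite{HLXY}. Let $M_n$ be the set of $n\times n$
complex matrices; real matrices are included. Vectors are columns and are
printed in boldface, and $\mathbf{e}_1,\ldots,\mathbf{e}_n$ is the standard
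basis. For Hermitian matrices, $A\succeq B$ means that $A-B$ is positive
semidefinite. A Hermitian $A\in M_n$ has rank $r_A$ and eigenvalues
$\lambda_1(A)\geq\cdots\geq\lambda_n(A)=\lambda_{\min}(A)$. An
\emph{orthogonal projection} is a matrix $P$ with $P=P^*=P^2$; it is positive
semidefinite and its rank equals its trace.

We use the Schur Product Theorem, whose proof takes one line. If $A\succeq0$
and $B=\sum_j\mathbf{v}_j\mathbf{v}_j^*$, then
$A\circ B=\sum_jD_jAD_j^*\succeq0$, in which $D_j$ is the diagonal matrix with
diagonal $\mathbf{v}_j$.

Let $A[S]$ be the principal submatrix of a Hermitian $A\in M_n$ on the index
set $S$, and put
\[
\mu_k(A)=\min_{|S|=k}\lambda_{\min}(A[S]),\qquad k\in\{1,\ldots,n\}.
\]
Given a nonzero $B\succeq0$, choose any spectral decomposition
$B=\sum_{j=1}^n\lambda_j(B)\mathbf{u}_j\mathbf{u}_j^*$ with orthonormal
$\mathbf{u}_1,\ldots,\mathbf{u}_n$, and put
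\[
P_r=\sum_{j=1}^r\mathbf{u}_j\mathbf{u}_j^*,\qquad
\keff(B)=\frac{\lambda_1(B)}{\lambda_{r_B}(B)}.
\]
If $B$ has repeated eigenvalues, then $P_r$ may depend on the decomposition.
The following results hold for every choice. They are Theorem~2 and
Corollary~3 of \cite{HLXY}.

\begin{theorem}[Horn, Luo, Xu, and Yang]\label{thm:main}
If $A,B\in M_n$ are positive semidefinite and $B\neq0$, then
\begin{equation}\label{eq:main}
A\circ B\succeq\mu_{n-r+1}(A)\,\lambda_r(B)\,(I\circ P_r)
\end{equation}
for each $r\in\{1,\ldots,r_B\}$, and hence
\begin{equation}\label{eq:optimized}
\lambda_{\min}(A\circ B)\geq\max_{1\leq r\leq r_B}
\Bigl\{\mu_{n-r+1}(A)\,\lambda_r(B)\min_{1\leq i\leq n}(P_r)_{ii}\Bigr\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:condition}
For $A$ and $B$ as in Theorem~\ref{thm:main},
\[
A\circ B\succeq\frac{\mu_{n-r_B+1}(A)}{\keff(B)}(I\circ B)
\quad\text{and}\quad
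\lambda_{\min}(A\circ B)\geq\frac{\mu_{n-r_B+1}(A)}{\keff(B)}\min_ib_{ii}.
\]
\end{corollary}

In particular, if $A,B\succeq0$, the diagonal of $B$ is positive, and all
principal submatrices of $A$ of order $n-r_B+1$ are positive definite, then
$A\circ B$ is positive definite. This is the criterion of \cite{YST,HY}.

\section{Proof of the main result}\label{sec:proof}

We begin with the identity. It concerns the projections obtained from $P$ by
removing the direction of one column from its range.

\begin{lemma}\label{lem:average}
Let $P=[p_{ij}]\in M_n$ be an orthogonal projection of rank $r\geq1$, with
columns $\mathbf{p}_1,\ldots,\mathbf{p}_n$. For each $i$ such that
$\mathbf{p}_i\neq\mathbf{0}$, we have $p_{ii}>0$, and
\[
Q_i=P-\frac{1}{p_{ii}}\mathbf{p}_i\mathbf{p}_i^*
\]
is an orthogonal projection of rank $r-1$ whose $i$th row and column are zero.
Summing over these indices $i$, we have
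\begin{equation}\label{eq:average}
\sum_ip_{ii}Q_i=(r-1)P.
\end{equation}
\end{lemma}

\begin{proof}
Since $P^*P=P$, we have $\|\mathbf{p}_i\|^2=p_{ii}$. Thus
$Q_i=P-\mathbf{u}\mathbf{u}^*$ for a unit vector $\mathbf{u}$ in the range of
$P$, so $Q_i$ is an orthogonal projection of rank $r-1$. Its $i$th column is
$Q_i\mathbf{e}_i=\mathbf{p}_i-\mathbf{p}_i=\mathbf{0}$, and it is Hermitian, so
its $i$th row is zero too. The zero columns of $P$ contribute nothing to
$\tr P$ or to $PP^*$, and therefore
\[
\sum_ip_{ii}Q_i=\sum_i\bigl(p_{ii}P-\mathbf{p}_i\mathbf{p}_i^*\bigr)
=(\tr P)P-PP^*=(r-1)P,
\]
as claimed.
\end{proof}

The next statement is the direct assertion of \cite[Theorem 5]{HLXY}.

\begin{theorem}\label{thm:projection}
Let $P\in M_n$ be an orthogonal projection of rank $r\geq1$, and let
$C\in M_n$ be a Hermitian matrix such that $C[S]\succeq0$ whenever
$|S|=n-r+1$. Then $C\circ P\succeq0$.
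\end{theorem}

\begin{proof}
Use induction on $r$, for all $n\geq r$ at once. If $r=1$, then $C\succeq0$
and the Schur Product Theorem applies.

Let $r\geq2$, and let $Q_i$ be as in Lemma~\ref{lem:average}. Delete row and
column $i$ from $C$ and $Q_i$ to obtain $C',Q'\in M_{n-1}$. Then $Q'$ is an
orthogonal projection of rank $r-1$. Since $(n-1)-(r-1)+1=n-r+1$, the induction
hypothesis gives $C'\circ Q'\succeq0$. Restoring the zero row and column gives
$C\circ Q_i\succeq0$. By \eqref{eq:average},
\[
C\circ P=\frac{1}{r-1}\sum_ip_{ii}\,(C\circ Q_i)\succeq0,
\]
which completes the induction.
\end{proof}

The passage from a projection to a general factor is the one in \cite{HLXY}.
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:condition}]
Write $\mu=\mu_{n-r+1}(A)\geq0$ and $\lambda=\lambda_r(B)>0$. Then
\[
A\circ B-\mu\lambda\,(I\circ P_r)
=A\circ(B-\lambda P_r)+\lambda\,(A-\mu I)\circ P_r.
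\]
The spectral decomposition of $B$ shows that $B-\lambda P_r\succeq0$, so the
first term on the right is positive semidefinite by the Schur Product Theorem.
The second is positive semidefinite by Theorem~\ref{thm:projection} and the
definition of $\mu$. This proves \eqref{eq:main}. Its right-hand side is a
diagonal matrix, so \eqref{eq:optimized} follows.

For the corollary, take $r=r_B$. We have $P_{r_B}\succeq B/\lambda_1(B)$, and
hence $I\circ P_{r_B}\succeq(I\circ B)/\lambda_1(B)$. Together with
\eqref{eq:main}, this gives the matrix inequality, which implies the scalar
one.
\end{proof}

\section{Sparse decompositions and an example}\label{sec:sparse}

The identity \eqref{eq:average} does not involve the factor $C$, so the
induction can be run on $P$ alone. The result says that $P$ has \emph{factor
width} at most $n-r+1$ in the sense of \cite{BCPT}. This fact is the last
assertion of \cite[Lemma 3.4]{LY}, where the decomposition is shown to exist by
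duality. Here it is constructed.

\begin{proposition}\label{prop:width}
An orthogonal projection $P\in M_n$ of rank $r\geq1$ is a finite sum of
matrices $\mathbf{v}\mathbf{v}^*$, in which each $\mathbf{v}$ has at most
$n-r+1$ nonzero entries.
\end{proposition}

\begin{proof}
This is clear if $r=1$. If $r\geq2$, delete row and column $i$ of each $Q_i$
and decompose the remaining projection by induction. Insert a zero in position
$i$ of each resulting vector, and substitute in \eqref{eq:average}.
\end{proof}

\begin{example}
For the matrices in \eqref{eq:example} and $r=2$, we have $\mu_2(A)=1$,
$\lambda_2(B)=3$, and $P_2=B/3$. Theorem~\ref{thm:main} asserts that
$A\circ B\succeq2I$. For $P=P_2$ and $\{i,j,k\}=\{1,2,3\}$, we find that
$p_{ii}=2/3$ and
$Q_i=\frac12(\mathbf{e}_j-\mathbf{e}_k)(\mathbf{e}_j-\mathbf{e}_k)^*$, so
\eqref{eq:average} becomes
\[
B=\sum_{j<k}(\mathbf{e}_j-\mathbf{e}_k)(\mathbf{e}_j-\mathbf{e}_k)^*.
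\]
The matrix $C=A-I$ has eigenvalues $2,2,-1$. However, each summand of $B$ meets
only one $2\times2$ principal submatrix of $C$, and that submatrix is positive
semidefinite. Explicitly,
\[
A\circ B-2I=C\circ B
=\sum_{j<k}(\mathbf{e}_j+\mathbf{e}_k)(\mathbf{e}_j+\mathbf{e}_k)^*\succeq0.
\]
\end{example}

\section{Comparisons and limitations}\label{sec:compare}

All three proofs deduce Theorem~\ref{thm:main} from
Theorem~\ref{thm:projection} in the same way, so it is the proofs of the latter
that should be compared.

\paragraph{The bordered-matrix proof}
The induction in \cite[Lemma 4 and Theorem 5]{HLXY} uses only the last
coordinate. Our $Q_n$, without its zero border, appears there, along with a
second auxiliary projection of rank $r$. In the main case, a Schur complement
in $C\circ P$ is rearranged as a sum of two Hadamard products. Each pairs one
of the two projections with a different modification of $C$, and the
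hypothesis on principal submatrices must be checked for both modifications.
The cases $p_{nn}\in\{0,1\}$ and $c_{nn}=0$ have their own arguments. Summing
over all coordinates removes the Schur complements in $C\circ P$ and in $C$,
the rearrangement, the second projection, and these special cases. The only
operation that we perform on $C$ is to delete a row and column.

\paragraph{The duality proof}
Luo and Yang \cite[Sections 3.3 and 3.4]{LY} prove
Proposition~\ref{prop:width} first and then apply the Schur Product Theorem to
each summand. Closedness and duality of the factor-width cone reduce the
proposition to the inequality $\tr(CP)\geq0$ for all $C$ as in
Theorem~\ref{thm:projection}. The first $n-r+1$ elementary symmetric functions
of the eigenvalues of $C$ are sums of principal minors, so they are
nonnegative. The theorem that differentiation preserves interlacing allows the
eigenvalues to be deleted one at a time, and shows that the $r$ smallest have a
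nonnegative sum. The minimum-trace principle for projections completes the
argument. Symmetric functions and duality had been used earlier by Johnston,
Moein, Pereira, and Plosker \cite[Sections 3 and 4]{JMPP} to obtain general
spectral criteria for factor width; see also \cite{BDSS}.
Section~\ref{sec:proof} needs no duality, determinants, polynomials, or
information about the eigenvalues of $C$.

\paragraph{Origin of the identity}
Passing from $P$ to $Q_i$ is one step of Cholesky elimination with pivot $i$.
With the pivot chosen with probability $p_{ii}/r$, it is a step of the
algorithm of Hough, Krishnapur, Peres, and Vir\'ag \cite{HKPV} for sampling a
determinantal process. For a general nonzero $B\succeq0$ and pivot
probabilities $b_{ii}/\tr B$, the expected residual after one step is
$B-B^2/\tr B$; see Chen, Epperly, Tropp, and Webber \cite[Section 5]{CETW}.
Equation~\eqref{eq:average} is the case $B=P$ of that formula.

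\paragraph{Limitations}
We have not improved the bound \eqref{eq:main}. For fixed $A\succeq0$, the
coefficient $\mu_{n-r+1}(A)$ is already the largest that works for all
rank-$r$ orthogonal projections \cite[Proposition 6]{HLXY}. Moreover, Luo and
Yang developed their method for a further purpose: for $A,B\succeq0$ and
$i+j-1\leq n$, it leads to the inequality
$\mu_{i+j-1}(A\circ B)\geq\mu_i(A)\mu_j(B)$. We do not reprove that inequality.

\section{Conclusion}\label{sec:conclusion}

The bound of Horn, Luo, Xu, and Yang for positive semidefinite factors follows
from the Schur Product Theorem and the identity $\sum_ip_{ii}Q_i=(r-1)P$. The
proof also explains the index $n-r+1$. Each step lowers both the order and the
rank of a projection by one, so the order is $n-r+1$ when the rank reaches one.

\end{document}
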